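# Policy Optimization in Ergodic Decentralized POMDPs: NEXP-Completeness with Two States and the Role of Communication

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Guarantees for belief-based control usually rest on ergodicity: an environment that forgets its past allows the controller to forget as well. We show that this principle fails for teams. Approximating the optimal average reward of a decentralized POMDP is NEXP-complete with two agents, two states, and binary observations. This holds for every binary symmetric sensor that is neither perfect nor useless. It holds even when the next state does not depend on the current one and all transition probabilities are arbitrarily close to one half, and it persists under unlimited communication across a network of polynomial diameter. If the agents know the global posterior, the same models are solved by a linear program. We also show that communication decides whether the long-run problem is well posed. Without it, the long-run value can fail to exist and cannot be approximated by any algorithm, even if the state is redrawn with probability 0.99 at every step. With one-bit links on any connected graph, geometric ergodicity guarantees that the value exists and is computable.

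## I. INTRODUCTION

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents control a hidden state using private observations [2]. For a single agent, the difficulty of partial observation is much reduced when the Bayesian filter forgets its initial condition. A short window of recent data then supports a near-optimal policy, and planning takes quasi-polynomial time [3], [4].

Kayaalp, Ghadieh, and Sayed [1] apply forgetting to networks. Assuming geometrically ergodic transitions and bounded log-likelihoods, they prove that locally shared beliefs stay within a bounded distance of the global posterior. They use these beliefs to evaluate a given policy. Since evaluation is a step toward optimization, their work raises two questions. Does ergodicity make it possible to compute good decentralized policies? And what does communication between neighbors contribute?

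The classical NEXP-hardness results [5], [6] do not answer these questions. They use a large state space in which the environment remembers secrets for the whole horizon, and ergodicity removes that memory. We prove that the full hardness survives in an environment with a single, almost unbiased bit of state.

**Contributions.**

- Theorem 1 shows that approximate planning is NEXP-complete for two-state models that satisfy the modeling conditions of [1] with Dobrushin coefficient zero. Corollary 1 extends this to finite horizons, discounting, and connected networks with arbitrary messages.
- Theorem 2 shows that the exponential finite-window guarantees of single-agent control have no counterpart for teams.
- Theorem 3 shows that, without communication, a minorization condition ensures neither a long-run value, nor its approximability, nor the adequacy of finite-state controllers. Theorem 4 recovers all three from one-bit links on any connected graph.

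**Paper Organization.** Sec. II reviews earlier results. Sec. III defines the model, and Sec. IV describes the information available to the agents. The theorems are stated in Sec. V and proved in the Appendix.

## II. OTHER RELATED WORK

Bernstein et al. [5] proved that finite-horizon Dec-POMDPs are NEXP-complete. Rabinovich et al. [6] used multi-prover proofs to extend hardness to approximation. To our knowledge, no such result was available for a bounded number of states or under a mixing condition.

Positive results rely on shared information [7], [8]. Liu and Zhang [9] obtain quasi-polynomial algorithms from observability and sharing with constant delay, under further structure for team optimality. They also prove PSPACE-hardness under observability alone. Jordan and Kamgarpour [10] use filter stability and finite windows to learn Nash equilibria when the agents' dynamics are decoupled.

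Every finite POMDP has a long-run value [11], which finite-memory policies approach [12], although approximating it is undecidable [13]. Zero-sum games with a hidden state may have no such value [14]. For games with public signals, Chatterjee et al. [15] recover existence and approximability from a Doeblin condition on the common belief. Theorems 3 and 4 concern a common objective and private signals.

Our proofs borrow several ideas. Theorem 1 starts from two-prover proofs for NEXP [16], [17] and has one prover spot-check the other [18]. It uses channel noise as a source of secrecy, in the spirit of [19], and a quadratic scoring rule to elicit private data, as in [20]. Theorem 3 adapts the method of Feige and Shamir [21], in which a finite verifier stores authenticated memory with two provers. The new step is to make this verifier survive resets by means of secret sharing [22]. Theorem 4 uses the contraction of relative entropy that also underlies [1].

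**Notation.** The letter $i$ indexes time and $k$ indexes agents. We write $[N]=\{1,\dots,N\}$, and $w|_E$ for the restriction of a string $w$ to the positions in $E$. The point mass at $s$ is $\mathbf 1_s$, and $\|\cdot\|_{\rm TV}\in[0,1]$ is total variation distance. A *sign* is an element of $\{\pm1\}$.

## III. PRELIMINARIES

### A. Model

There are $K$ agents, a set of $S$ states, and finite action and observation sets $\mathcal A_k$ and $\mathcal O_k$, with products $\mathcal A$ and $\mathcal O$. The initial state has a given distribution $\mu$.

At time $i\ge1$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|s_i)$ and then chooses $a_{k,i}$. The observations are independent given the state. The team earns $r(s_i,a_i)\in[0,1]$, and the next state is drawn from $\mathbb T(\cdot|s_i,a_i)$. As usual in planning, rewards are not inputs to the policies. Algorithms receive the model as explicit tables of rational numbers.

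### B. Ergodicity Conditions

The model is *geometrically ergodic* if its Dobrushin coefficient satisfies
$$\kappa\triangleq\max_{a,s,s'}\|\mathbb T(\cdot|s,a)-\mathbb T(\cdot|s',a)\|_{\rm TV}<1.\tag{1}$$
A sufficient condition, which gives $\kappa\le1-\rho$, is *minorization* by a distribution $\nu$ with a constant $\rho>0$:
$$\mathbb T(s'|s,a)\ge\rho\,\nu(s')\quad\text{for all }s,a,s'.\tag{2}$$

Our main result concerns a much smaller class. For $\sigma\in[0,1]$ and $\delta\in(0,\frac12]$, a *$(\sigma,\delta)$-binary model* has two agents, its states and observations are signs, and
$$L_k(\xi|s)=\frac{1+\sigma\xi s}{2},\qquad \mathbb T(s'|s,a)=\frac{1+\theta(a)s'}{2},\qquad|\theta(a)|\le\delta.\tag{3}$$
Here $\kappa=0$. For $\sigma<1$, the likelihood and transition conditions of [1] all hold. The transition disagreement constant of [1] is at most $\log\frac{1+\delta}{1-\delta}$.

## IV. MULTI-AGENT POLICY OPTIMIZATION

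### A. Centralized Strategy

In a binary model, Bayes' rule shows that the global posterior of $s_i$, for $i\ge2$, has mean
$$\frac{\theta+t}{1+\theta t},\qquad\text{where }\theta=\theta(a_{i-1}),\quad t=\frac{\sigma(\xi_{1,i}+\xi_{2,i})}{1+\sigma^2}.\tag{4}$$
It takes at most $3|\mathcal A|$ values. Agents who know this posterior face a finite Markov decision process of polynomial size, which linear programming solves exactly.

### B. Decentralized Strategies

We consider three information structures.

- **No communication:** Each agent acts on its own observation history.
- **Sharing with delay $D\ge1$:** At time $i$, each agent also knows all observations and actions up to time $i-D$.
- **Network communication:** After observing, each agent sends one symbol to each neighbor in an undirected graph. The symbols arrive before the next step, and choosing them is part of the policy.

For a given structure, let $V_n^\pi(\mu)$ be the expected total reward of a joint policy $\pi$ over $n$ steps. Set
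$$V_n(\mu)\triangleq\max_\pi V_n^\pi(\mu),\qquad \overline V_n\triangleq\max_sV_n(\mathbf 1_s),\qquad g\triangleq\inf_n\overline V_n/n.$$
We abbreviate $V_n(\mu)$ to $V_n$. Randomization does not increase $V_n$, so upper bounds need only be proved for deterministic policies. In binary models $|V_n-ng|\le4$ by Lemma 1 (Appendix F), so $g$ is the optimal average reward.

A *finite-state controller* gives each agent finitely many internal states. The agent draws its outputs and next internal state, with rational probabilities, from its current internal state and inputs.

## V. MAIN RESULTS

### A. Complexity with Two States

**Theorem 1 (NEXP-completeness).** *Fix rationals $0<\sigma<1$ and $0<\delta\le\frac12$. The input is a $(\sigma,\delta)$-binary model, a rational $v$, and an integer $1/\varepsilon$ in unary. The promise problem of distinguishing*
$$g\ge v+\varepsilon\qquad\text{from}\qquad g\le v-\varepsilon$$
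*is NEXP-complete. This holds without communication, and also under delayed sharing with $D$ given in unary.*

*Proof.* See Appendix A. ∎

Since $\mathrm P\ne\mathrm{NEXP}$, no algorithm approximates $g$ in time polynomial in the model size and $1/\varepsilon$. This separation from the centralized problem needs no complexity conjecture.

The range of $\sigma$ is sharp. At $\sigma=1$, both agents see the state. At $\sigma=0$, open-loop control is optimal, and $g$ is the maximum mean weight of a cycle of joint actions. Both cases take polynomial time. The accuracy must also be allowed to shrink: for fixed $\varepsilon$, Lemma 1 reduces the problem to enumerating $|\mathcal A|^{2^{O(1/\varepsilon)}}$ policies.

**Corollary 1 (Other criteria and networks).** *For the same $\sigma$ and $\delta$, it is NEXP-hard to approximate each of the following within $\varepsilon$, with $1/\varepsilon$, $n$, and $1/(1-\gamma)$ given in unary:*

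1. *the finite-horizon value $V_n/n$;*
2. *the discounted value $\sup_\pi(1-\gamma)\,\mathbb E\sum_i\gamma^{i-1}r(s_i,a_i)$;*
3. *the value $g$ when the two agents are joined by a path of relay agents, whatever the capacity of the links. A relay has one action and a constant observation.*

*Proof.* See Appendix B. ∎

Part 3 allows any messages, including beliefs. Dynamic programs for delayed sharing [8] search over a set of size doubly exponential in $D$. By Theorem 1, no method runs in time $2^{\mathrm{poly}(D,\,1/\varepsilon,\,\text{model size})}$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

### B. Memory Requirements

An agent uses *$b$ bits of memory* if it carries one of at most $2^b$ internal states from each step to the next. It may also consult the time index and shared random bits.

**Theorem 2 (Failure of short windows).** *Fix $\sigma$ and $\delta$ as in Theorem 1. For every sufficiently large power of two $\ell$, there is a binary model with $\mathrm{poly}(\ell)$ actions and no communication in which every policy that gives agent 1 at most $\ell-1$ bits of memory satisfies*
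$$\limsup_n V_n^\pi/n\le g-\ell^{-11}.$$

*Proof.* See Appendix C. ∎

In these models, a window of $W$ observations and actions occupies $O(W\log\ell)$ bits. The loss from such a window therefore obeys no bound of the form $\mathrm{poly}(|\mathcal A|)e^{-cW}$, although the global filter (4) forgets after one step.

### C. The Long-Run Value and Communication

Strictly positive transitions guarantee a long-run value (Lemma 1). Minorization does not.

**Theorem 3 (Minorization without communication).** *Let $\rho\in(0,1)$ and $\beta$ be rational, and let $K\ge2$ satisfy*
$$\frac{K}{K-1}\big(1-(1-\rho)^2\big)<\beta<1.\tag{5}$$
*Among $K$-agent models that satisfy (2) and have no communication:*

1. *some model has $\limsup V_n/n=1$ and $\liminf V_n/n\le\beta$;*
2. *no algorithm distinguishes $\lim V_n/n=1$ from $\limsup V_n/n\le\beta$;*
3. *in some model, a policy earns 1 at every step, while no finite-state controller has average reward above $\beta$.*

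*Proof.* See Appendix D. ∎

Condition (5) can be met whenever $K(1-\rho)^2>1$. Two agents suffice for $\rho\le0.29$, and every $\rho<1$ is covered by a large enough team.

**Theorem 4 (One-bit links suffice).** *Assume (1), with arbitrary likelihoods. Let the agents communicate over a connected graph using a finite alphabet of at least two symbols. Then $V_n(\mu)/n\to g$ for every $\mu$. For every $\varepsilon>0$, some finite-state controller has average reward at least $g-\varepsilon$ from every initial state. Moreover, an algorithm computes $g$ to any given accuracy.*

*Proof.* See Appendix E. ∎

The resets in Theorem 3 are frequent, but no agent can recognize one. The links in Theorem 4 let the agents agree on a moment at which to restart.

## VI. CONCLUDING REMARKS

Geometric ergodicity and a connected network make long-run team optimization well posed and computable. They do not make it tractable: it is NEXP-hard even when the global posterior is a single number that depends only on the last step.

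The lower bounds have three limitations. They concern worst-case optimization, so they do not conflict with the evaluation guarantees of [1]. The instances in Theorem 1 have growing action sets and specially designed rewards. Finally, the models in Theorem 3 have deterministic sensors and need not be irreducible, so they meet the Dobrushin condition of [1] but not all of its other conditions. We do not know whether two agents suffice in Theorem 3 for every $\rho<1$.

## APPENDIX

### A. Proof of Theorem 1

For membership in NEXP, take $n=\lceil5/\varepsilon\rceil$, guess a deterministic $n$-step policy, and evaluate it exactly. Accept if its reward is at least $nv$. This is correct because $|V_n-ng|\le4$.

For hardness, we may decrease $\delta$, so assume $\delta\le\sigma/8$. We first express an NEXP computation as a game, and then make the agents play that game through one noisy bit.

#### 1) A checking game

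The game is specified by integers $\ell\le N$ and by $M=2^m$ tests, indexed by $J\in\{\pm1\}^m$. Test $J$ consists of exposed positions $E_J\subseteq[N]$, checked positions $P_J\subseteq[N]$ with $|P_J|\le3$, and accepted patterns $Z_J\subseteq\{\pm1\}^{P_J}$.

Player 1 receives a uniform $x\in\{\pm1\}^\ell$ and writes a string $w\in\{\pm1\}^N$ that begins with $x$. Player 2 receives an independent uniform $J$, together with $w|_{E_J}$, and outputs $z$. They win if
$$z=w|_{P_J}\in Z_J.\tag{6}$$
Player 2 is *causal* if its guess for each position $p$ uses only exposed positions $p'\le p$.

**Claim.** *For each language in NEXP, an input can be mapped in polynomial time to a checking game with the following properties. On yes-inputs, the players can always win with a causal player 2. On no-inputs, all strategies lose with probability at least $1/(2M)$.*

We use the following theorem [16], [17]. Every NEXP language has a polynomial-time verifier that tosses coins, sends one question to each of two noncommunicating provers, and decides from their answers. On yes-inputs, some provers are always accepted. On no-inputs, all provers are rejected with probability at least $1/2$.

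Write this verifier as a circuit with fan-in two. Let $w$ list its wires in the following order: the coins $x$, the computation of the questions, the answers, and the computation of the verdict. Use three kinds of tests:

- For each gate, expose and check its wires, and accept the consistent patterns.
- Expose and check the verdict, and require acceptance.
- For each answer bit, expose the question to that prover, check the bit, and accept both values.

Repeat tests until their number is a power of two. On a yes-input, both players follow the honest provers.

On a no-input, the guesses of player 2 in one copy of each test of the third kind define two provers. These provers are rejected for at least half of all $x$. For each such $x$ some test is lost, since otherwise $w$ would be a correct accepting computation with their answers. This proves the claim.

#### 2) Registers and legal steps

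Choose an odd $R=O(\log(MN))$ such that
$$(m+2N)\sigma^R\le\tfrac14,\qquad 4Ne^{-R\sigma^2\delta^2/32}\le\tfrac1{16M}.\tag{7}$$
Put $H=(m+2N)R$.

The *register* $c_1$ of agent 1 consists of a clock in $\mathbb Z_H$ and a sign $w$. The register $c_2$ of agent 2 consists of a test $J$, a sign $u$, and $z\in\{\pm1\}^3$. Let $\mathcal C$ be the set of pairs $c=(c_1,c_2)$, so that $|\mathcal C|=32MH$.

A *step* $(c,\xi,c')$ consists of old registers, a joint observation, and new registers. An *episode* consists of $H$ steps starting from clock zero, divided into blocks of $R$ steps. The clock in $c$ locates the step within the episode. A step is *legal* if it advances the clock by one, obeys the applicable rule below, and changes nothing else.

- **Selection blocks $j=1,\dots,m$.** Each step multiplies $J_j$ by $\xi_2$.

The following two blocks then occur for each $p=1,\dots,N$ in turn.

- **Preparation block $p$.** Each step multiplies $u$ by $\xi_2$. If $p\le\ell$, it also multiplies $w$ by $\xi_1$. If $p>\ell$, agent 1 may set $w$ freely.
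- **Transmission block $p$.** If $p$ is the $j$th element of $P_J$, the last step must set $z_j=w$. If $p=N$, the last step must also leave $(z_j)_{j\le|P_J|}$ in $Z_J$.

Let $w_p$ and $u_p$ be the values of $w$ and $u$ after preparation block $p$, and define
$$y_p=\begin{cases}u_pw_p,&p\in E_J,\\ u_p,&p\notin E_J.\end{cases}\tag{8}$$
If the step following $c$ lies in transmission block $p$, let $\chi(c)$ be the sign (8), computed from the entries of $c$. Otherwise let $\chi(c)=0$.

#### 3) The binary model

An action of agent $k$ is a triple $(\hat c_k,\hat\xi_k,c_k)$. It reports the agent's previous register and current observation, and announces its new register. The initial state is uniform.

Fix a bijection $\mathrm{id}:\mathcal C\to[|\mathcal C|]$. The bias of the next state depends only on the announced registers:
$$\theta(c)=\frac\delta2\chi(c)+\eta\,\frac{\mathrm{id}(c)}{|\mathcal C|},\qquad\eta=\min\Big\{\frac\delta4,\frac1{4MH}\Big\}.\tag{9}$$
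Thus $|\theta|\le\delta$. The first term transmits $y_p$. The second is too weak to inform the agents within an episode, but it allows the reward to penalize false reports.

Let $f(c,\xi)$ be the posterior mean (4) with $\theta=\theta(c)$. Let $\psi(c)=\mathbb E[1-f(c,\xi)^2]$, where $\xi$ is generated from a state of mean $\theta(c)$. Set
$$\Delta=\frac{(1-\sigma)^2\eta}{4|\mathcal C|},\qquad\Lambda=\frac{16}{\Delta^2},$$
and define
$$\mathrm{cost}(s,a)=\mathbb 1\{(\hat c,\hat\xi,c)\text{ is illegal}\}+\Lambda\big[(s-f(\hat c,\hat\xi))^2-\psi(c)\big].\tag{10}$$
The reward is $r=(1+4\Lambda-\mathrm{cost})/(1+5\Lambda)\in[0,1]$. The quantities $H$, $\Lambda$, and $|\mathcal A|$ are polynomially bounded, and the tables are computable in polynomial time.

#### 4) The cost counts illegal steps

From now on, $c_i$ denotes the pair of registers announced at time $i$. A *violation* occurs at time $i\ge2$ if the true step $(c_{i-1},\xi_i,c_i)$ is illegal.

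We first show that
$$(c,\xi_1+\xi_2)\ne(\hat c,\hat\xi_1+\hat\xi_2)\quad\Longrightarrow\quad|f(c,\xi)-f(\hat c,\hat\xi)|\ge\Delta.\tag{11}$$
In (4), we have $|f-t|=|\theta|(1-t^2)/(1+\theta t)\le2\delta$, and distinct values of $t$ differ by at least $\sigma$. Different sums therefore give a gap of at least $\sigma/2\ge\Delta$. For equal sums, distinct registers have biases at least $\eta/|\mathcal C|$ apart, and
$$\frac{\partial f}{\partial\theta}=\frac{1-t^2}{(1+\theta t)^2}\ge\frac{(1-\sigma)^2}{4}.$$
This proves (11).

Fix a deterministic policy and condition on the full history before time $i$. Each agent's action is then a function of its own new observation. The only false reports missed by (11) have $\xi_1\ne\xi_2$ and $\hat\xi=-\xi$.

If such a report is possible, agent 1 misreports some observation value $o$. It then also makes the reported sum wrong on the event $\xi=(o,o)$, which has conditional probability at least $(1-\delta)/8\ge1/16$. In either case, writing $f_i=f(c_{i-1},\xi_i)$ and $\hat f_i=f(\hat c_i,\hat\xi_i)$, we obtain
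$$\Lambda\,\mathbb E(f_i-\hat f_i)^2\ge\mathbb P(\text{some report at time }i\text{ is false}).\tag{12}$$

Since $f_i$ is the conditional mean of $s_i$ given the past and $\xi_i$,
$$\mathbb E(s_i-\hat f_i)^2=\mathbb E\psi(c_{i-1})+\mathbb E(f_i-\hat f_i)^2.$$
The $\psi$ terms in (10) therefore telescope. Up to an error of at most $1+4\Lambda$, the expected cost of $n$ steps equals
$$\sum_{i=2}^n\Big[\mathbb P(\text{reported step }i\text{ is illegal})+\Lambda\,\mathbb E(f_i-\hat f_i)^2\Big].\tag{13}$$
A violation implies an illegal reported step or a false report. By (12), the sum (13) is at least the expected number of violations. Equality holds for truthful agents.

#### 5) Yes-inputs

The agents start at clock zero, report truthfully, and do not communicate. Agent 1 takes $x=(w_1,\dots,w_\ell)$ and writes the rest of the winning string.

In transmission block $p$, the $R$ signs $y_p\xi_{2,i}$ are conditionally independent, with means at least $\sigma\delta/4$. By Hoeffding's inequality, a majority vote recovers $y_p$ except with probability $e^{-R\sigma^2\delta^2/32}$. Agent 2 knows $u_p$, so it recovers the exposed bits and can follow the causal winning strategy.

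An episode has at most four violations, and it has none if all votes are correct. By (7), the average cost is at most $1/(16MH)$.

#### 6) No-inputs

Allow sharing with any delay $D\ge H$. Fix a deterministic policy and condition on the full history up to a time at which the announced clock is zero. During the next $H$ steps, each agent's actions depend only on its own observations in those steps.

Define an *ideal episode* as follows. The clock and the variables $J,u,w$ evolve by the legal rules, with the free values of $w$ read from the actions of agent 1. States are drawn with mean $\delta\chi/2$, computed from these variables. The two policies are fed the resulting observations. Each $z_j$ is read from the action of agent 2 at the step where it is due.

Before the first violation, the real and ideal state distributions differ by at most $\eta/2$ per step. We can therefore couple the two episodes so that, except with probability $H\eta/2\le1/(8M)$, a real episode without violations gives an ideal episode satisfying (6).

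We now bound the probability of (6) in the ideal episode. Generate each observation by copying the state with probability $\sigma$, and by using a fresh fair sign otherwise. In transmission block $p$, write $s_i=y_p\zeta_i$, where the $\zeta_i$ are independent signs of mean $\delta/2$. All other states are fair signs.

Each of the $m+N+\ell$ bits of $(J,u,x)$, where $u=(u_1,\dots,u_N)$, is produced by multiplying by $R$ observations. By (7), with probability at least $3/4$, every one of these groups of observations contains a fresh sign. On this event, mark the first fresh sign in each group.

Condition on which observations are copies, on all unmarked fresh signs, on the $\zeta_i$, and on the fair states. Only the marked signs remain random. Those of agent 1 are in bijection with $x$, and those of agent 2 are in bijection with $(J,u)$. Hence $(x,J,u)$ is uniform.

The observations of agent 1 before transmission block $p$ are a function of $(x,y_1,\dots,y_{p-1})$, and so is $w_p$. For fixed $(x,J)$, equation (8) is therefore a triangular bijection from $u$ to $y$. Consequently, $(x,J,y)$ is uniform.

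Now condition on $y$ as well. The pair $(x,J)$ is still uniform, and the string $w$ is a function of $x$ alone that begins with $x$. The observations of agent 2 are a function of $(J,u)$. By (8), they are a function of $(J,w|_{E_J})$.

The ideal episode is thus a play of the checking game with fixed strategies, and it is lost with probability at least $1/(2M)$. It follows that
$$\mathbb P(\text{violation in the episode})\ge\frac34\cdot\frac1{2M}-\frac1{8M}=\frac1{4M}.\tag{14}$$

From any time, fewer than $H$ steps pass before either a violation occurs or the clock is zero. Every interval of $2H$ steps therefore contains a violation with probability at least $1/(4M)$. By (13), the average cost is at least $1/(8MH)$.

#### 7) Conclusion

Put $g_0=(1+4\Lambda)/(1+5\Lambda)$ and $G=16MH(1+5\Lambda)$. Without communication, and with any delay $D\ge H$, we have shown that
$$g\ge g_0-1/G\ \text{ on yes-inputs},\qquad g\le g_0-2/G\ \text{ on no-inputs}.\tag{15}$$
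Since $G$ is polynomially bounded, we may take $v=g_0-3/(2G)$ and $1/\varepsilon=\lceil2G\rceil$. ∎

### B. Proof of Corollary 1

Part 1 follows from $|V_n-ng|\le4$.

For part 2, the normalized discounted reward of $\pi$ equals $(1-\gamma)^2\sum_n\gamma^{n-1}V_n^\pi$. Every policy has $V_n^\pi\le ng+4$. Repeating the $b$-step policy of Lemma 1 gives $V_n^\pi\ge n(g-4/b)-b$ for all $n$. The discounted value therefore lies between $g-4/b-b(1-\gamma)$ and $g+4(1-\gamma)$. Take $1-\gamma=b^{-2}$, with $b$ a sufficiently large constant multiple of $\lceil G\rceil$.

For part 3, use a path with $H$ edges. Sharing with delay $H$ can simulate any deterministic protocol on this path, and the yes-policy needs no messages. Hence (15) still holds. ∎

### C. Proof of Theorem 2

Apply the construction of Appendix A to the game with $N=2\ell$ and $M=\ell$, whose $j$th test exposes positions $j$ and $\ell+j$ and checks that they are equal. Writing $w=(x,x)$ always wins, so $g\ge g_0-1/G$.

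Now let agent 1 have at most $2^{\ell-1}$ internal states, and fix the random bits of the policy. After all the conditioning in part 6 of Appendix A, the observations of agent 1 following preparation block $\ell$ do not depend on $x$. The second half of $w$ is then a function of its internal state at the end of that block, so it takes at most $2^{\ell-1}$ values.

This half differs from $x$ with probability at least $1/2$, and the game is lost with probability at least $1/(2M)$. Thus (14) holds, and $\limsup V_n^\pi/n\le g_0-2/G$.

Finally, $H=O(\ell\log\ell)$, and both $|\mathcal C|$ and $1/\eta$ are $O(\ell^2\log\ell)$. Hence $G=O(\ell^{10}\log^5\ell)$, which is at most $\ell^{11}$ for large $\ell$. ∎

### D. Proof of Theorem 3

Consider a deterministic counter machine that starts with zero counters and runs forever. Each instruction either increments a counter, or tests a counter and decrements it if it is positive. Each control state carries an output bit. Let $b_0,b_1,\dots$ be the outputs along the run. We construct a model in which
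$$B_n-o(1)\le V_n/n\le B_n+\beta+o(1),\qquad B_n\triangleq\frac1{\lambda n}\sum_{j<\lambda n}b_j.\tag{16}$$
By (5), we can choose a rational $\lambda\in(0,1-\rho)$ and a finite field $\mathbb F$ such that, with $\rho'=\rho/(1-\lambda)$,
$$\frac K{K-1}\big(1-(1-\rho')^2\big)+\frac6{|\mathbb F|}\le\beta.\tag{17}$$

#### 1) A finite supervisor

The *tag* of $v\in\mathbb F^3$ under a *key* $(\alpha,\alpha')\in\mathbb F^2$ is $\alpha'+v_1\alpha+v_2\alpha^2+v_3\alpha^3$. Agent 1 is the *keeper* of the even levels of every counter, and agent 2 is the keeper of the odd levels.

The supervisor stores the control state and, for each counter, its parity and a *record* in $\mathbb F^3$. The initial record is $(1,0,0)$, and a first entry of 1 signals a zero counter. There is also an absorbing state $\bot$. Let $Q$ be the finite set of supervisor states and $q_0$ the initial one. A *move* executes one instruction, updating the control state and parity, as follows.

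- **Increment from level $j$.** Draw a uniform key $(\alpha,\alpha')$ and send it to the keeper of level $j+1$. Send the tag of the current record under this key to the keeper of level $j$. Replace the record by $(0,\alpha,\alpha')$.
- **Decrement to level $j$.** Read an *answer*, consisting of a record and a tag, from the keeper of level $j$. If it is valid under the key in the current record, adopt the submitted record. Otherwise enter $\bot$.

In every move, including moves from $\bot$, each agent's message is padded to an element of $\mathbb F^2$ with fresh uniform entries. Each single message is then uniform, whatever the supervisor state and the answers. A keeper that counts the moves and remembers its messages always knows the correct answer.

#### 2) The model

Embed $Q$ in a prime field $\mathbb G$ with more than $K$ elements. A *sharing* of $q\in\mathbb G$ is a vector $(q+kd)_{k\in[K]}$ with slope $d\in\mathbb G$. Any two coordinates determine it. A *random* sharing has a uniform slope, so each of its coordinates is uniform.

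A state consists of a flag $e\in\{0,1\}$, a memo $m\in\mathbb G^K\cup\{\varnothing\}$, increments $x\in\mathbb G^K$, and messages $o\in(\mathbb F^2)^K$. Agent $k$ observes $(e,x_k,o_k)$. Its action is a share $u_k\in\mathbb G$ together with an answer.

A state and a joint action *decode* to $q\in Q$ if $u$ is a sharing of $q$ and $m\in\{\varnothing,u\}$. Otherwise they decode to $\bot$. The reward is the output bit of the decoded state $q$, and is zero for $\bot$. The next state is drawn in one of three modes, chosen independently of the past.

- **Reset** (probability $\rho$): $e=0$, $m=\varnothing$, $x$ is a random sharing of 0, and $o$ is uniform.
- **Hold** (probability $1-\rho-\lambda$): $e=0$, $m$ is a random sharing of $q$, $x=m-u$, and $o$ is uniform.
- **Move** (probability $\lambda$): $e=1$, and the supervisor moves from $q$ using the submitted answers, producing $q'$ and $o$. Then $m$ is a random sharing of $q'$, and $x=m-u$.

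The reset distribution is fixed, so (2) holds. Initially $e=0$, $x=0$, $o=0$, and $m=u_0\triangleq(q_0,\dots,q_0)$. Time 1 counts as a hold.

Let $q_i$ be the decoded state at time $i\ge1$. Agent $k$ *deviates* at time $i$ if $u_{k,i}\ne u_{k,i-1}+x_{k,i}$. The *honest* policy never deviates and always answers correctly. It earns $b_{N_t}$ at time $t$, where $N_t$ counts the moves up to that time. Since $N_{n+1}$ is binomial with parameters $n$ and $\lambda$,
$$\sum_{t\le n}\mathbb E\,b_{N_t}=\frac1\lambda\,\mathbb E\sum_{j<N_{n+1}}b_j=nB_n+O(\sqrt n).\tag{18}$$
This gives the lower bound in (16).

#### 3) The upper bound

Fix a deterministic policy and a time $t$. We use three facts.

(a) A deviation at a time $i$ that is not a reset gives $q_i=\bot$, because $m_i=u_{i-1}+x_i$.

(b) Suppose $m_j$ is a sharing of $\bot$ and two agents do not deviate during $[j,t]$. Then $q_t=\bot$. Indeed, their shares belong to a sharing of $\bot$, which forces the decoded state to be $\bot$. All three modes preserve this property.

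(c) Given the entire sequence of modes, the pairs $(x_{k,i},o_{k,i})_{i\ge2}$ of any one agent are independent and uniform. Hence, given all of that agent's observations, the times $i\ge2$ with $e_i=0$ are resets independently with probability $\rho'$.

We split the event $q_t\ne\bot$ into two cases.

*Case 1: at least $K-1$ agents deviate by time $t$.* Let $U_k$ be the event that agent $k$ deviates by time $t$ and that its last such time $\tau_k$, or the time $\tau_k+1$, is a reset. The time $\tau_k$ is determined by that agent's observations. By (c), $\mathbb P(U_k)\le1-(1-\rho')^2$.

Suppose $U_k$ and $U_{k'}$ both fail, with $k\ne k'$. At least one of these two agents deviates. Let $\tau\le t$ be the last time that either does. Neither $\tau$ nor $\tau+1$ is a reset. By (a), $q_\tau=\bot$. If $\tau<t$, then (b) applies with $j=\tau+1$. In both cases $q_t=\bot$, a contradiction.

At least $K-1$ of the events $U_k$ therefore hold. By Markov's inequality, the probability of Case 1 is at most the first term of (17).

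*Case 2: two agents never deviate up to time $t$.* Couple the run to the honest run by using the same modes, slopes, keys, and padding.

For $k\in\{1,2\}$, feed the policy of agent $k$ its observations from the honest run. Consider its first wrong answer at a move where its answer is read, if there is one. Let $\Phi$ be the event that, for either agent, this answer is valid under the key used in the honest run.

That key $(\alpha,\alpha')$ was sent to the other keeper. The increments seen by agent $k$ are independent of all keys and messages, and its messages involve this key only through one tag, which $\alpha'$ masks. So $\alpha$ is uniform given all the honest observations of agent $k$. These observations determine the time of the wrong answer, its content, and the correct answer. Subtracting the two validity equations shows that $\alpha$ must be a root of a nonzero polynomial of degree at most three. Thus $\mathbb P(\Phi)\le6/|\mathbb F|$.

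In Case 2 and outside $\Phi$, the two runs have the same states up to time $t$. To see this, suppose they agree up to time $i$ and that all answers read so far were correct. The two nondeviating agents hold their honest shares. Hence either $q_i=\bot$, or both $u_i$ and $q_i$ are the honest ones.

If $i<t$ and time $i+1$ is a reset, the next states agree. If it is not a reset, (b) shows that $m_{i+1}$ is not a sharing of $\bot$. So $q_i\ne\bot$, and any answer read was valid. Outside $\Phi$, that answer was correct, and the next states again agree. Finally, since $q_t\ne\bot$, the reward at time $t$ is the honest reward.

The two cases and (17) give $\mathbb E\,r(s_t,a_t)\le\mathbb E\,b_{N_t}+\beta$. With (18), this proves (16).

#### 4) Choice of machine

For part 1, let the machine repeatedly square a counter, starting from 2, and output $j\bmod2$ during the $j$th squaring. Squaring $N$ takes $\Theta(N^2)$ moves, so each phase asymptotically dominates all earlier ones. Thus $\limsup B_n=1$ and $\liminf B_n=0$.

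For part 2, let the machine output 1 while it simulates a given counter program, and 0 after that program halts. Halting of counter programs is undecidable [23], and (16) gives the claim.

For part 3, use the same family. The average reward of a finite-state controller is computable from a finite Markov chain. So the programs for which some controller earns more than $\beta$ form a recursively enumerable set. By (16), all of these programs are nonhalting. The set of all nonhalting programs is not recursively enumerable, so some nonhalting program has no such controller. For that program, the honest policy earns 1 at every step. ∎

### E. Proof of Theorem 4

Lemma 1 gives $\limsup V_n(\mu)/n\le g$. Fix $\varepsilon\in(0,1)$ and a large $n$. We construct a procedure that starts a nearly optimal $n$-step policy after a delay bounded independently of $n$.

#### 1) A good state reachable from everywhere

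Choose $m_0$ with $S\kappa^{m_0}\le1/2$. Let $\mathcal R$ contain the states that can be reached from every state in exactly $m_0$ steps, under suitable actions. There is $c>0$ such that $m_0$ uniformly random joint actions reach each state of $\mathcal R$ with probability at least $c$, from any start.

Under any policy and initial state, $\mathbb P(s_{m_0+1}\in\mathcal R)\ge1/2$. Indeed, for each $s$, couple the chain to a copy started at $s$ and driven by the same actions. By (1), they fail to meet with probability at most $\kappa^{m_0}$. A union bound over $s$ gives the claim.

For any $N$, a policy attaining $\overline V_{m_0+N}$ gives
$$\overline V_N\le\overline V_{m_0+N}\le m_0+\mathbb E\,V_N(\mathbf 1_{s_{m_0+1}}).$$
Hence some $s^\circ\in\mathcal R$ satisfies $V_N(\mathbf 1_{s^\circ})\ge\overline V_N-2m_0$.

#### 2) A history that erases the prior

Choose $m$ with $S\sqrt{\kappa^m\log(1/c)/2}\le\varepsilon/4$. Take $s^\circ$ as above for $N=m+n$, and let $\pi$ be an optimal deterministic $N$-step policy from $s^\circ$.

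The first $m$ joint observations $h$ determine the actions and messages in those steps. They also determine a continuation policy $\pi_h$. For a prior $p$, let $p_h$ be the law of $s_{m+1}$ given $h$ and these actions. Write $b_h$ for this law when $p=\mathbf 1_{s^\circ}$. Probabilities of $h$ below refer to $\pi$ started at $s^\circ$.

By the chain rule, Bayesian updating does not increase relative entropy in expectation. A transition kernel contracts it by a factor of at most its Dobrushin coefficient [24]. For $p^s=c\mathbf 1_{s^\circ}+(1-c)\mathbf 1_s$, it follows that
$$\mathbb E\,D_{\rm KL}(b_h\|p^s_h)\le\kappa^m\log(1/c).$$
Pinsker's inequality then gives $\mathbb E\max_s\|b_h-p_h^s\|_{\rm TV}\le\varepsilon/4$. Every prior with $p(s^\circ)\ge c$ is a mixture of the $p^s$, so $p_h$ is a mixture of the $p_h^s$.

Also, $\overline V_n-V_n^{\pi_h}(b_h)$ is nonnegative and has mean at most $m+2m_0$. Put $C=4(m+2m_0)$. Each of the following three conditions fails with probability at most $1/4$:
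$$\sup_{p(s^\circ)\ge c}\|b_h-p_h\|_{\rm TV}\le\varepsilon,\qquad V_n^{\pi_h}(b_h)\ge ng-C,\qquad\mathbb P(h)\ge\frac1{4|\mathcal O|^m}.\tag{19}$$
Fix a history $h$ that satisfies all three.

#### 3) Agreeing that the history occurred

The policy $\pi_h$ may use the full capacity of the links, so failure must be signaled without reserving a symbol. Choose $\ell$ with $K^32^{-\ell}\le\varepsilon$, and assume $n\ge K\ell$. Split the first $K\ell$ steps of $\pi_h$ into $K$ slots of length $\ell$.

For each directed link and each slot, choose an *alarm word* that $\pi_h$, started from $b_h$, sends there with probability at most $2^{-\ell}$. The probability that it sends any alarm word is at most $\varepsilon$.

An *attempt* has three phases.

1. The agents take $m_0$ uniformly random actions.
2. They take the $m$ actions prescribed by $h$. An agent becomes alarmed if its observations differ from its part of $h$.
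3. For $K$ slots, alarmed agents send alarm words and the others follow $\pi_h$. An agent that receives an alarm word becomes alarmed at the end of that slot.

Afterward, alarmed agents begin a new attempt and the others continue with $\pi_h$.

If the observations do not match $h$, connectivity ensures that all agents are alarmed and restart together. Whatever happened earlier, the state after phase 1 has a law $p$ with $p(s^\circ)\ge c$. A match therefore has conditional probability at least $c/(4|\mathcal O|^m)$. So there is an $A$, independent of $n$, such that a match occurs within $A$ attempts with probability at least $1-\varepsilon$.

After the first match, the state has law $p_h$, and the agents execute $\pi_h$ unless it sends an alarm word. Replacing $p_h$ by $b_h$ costs at most $\varepsilon n$, and so does discarding the runs with an alarm word. By (19), the next $n$ steps earn at least $ng-C-2\varepsilon n$ in expectation.

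Restart the whole procedure every $n'=n+A(m_0+m+K\ell)$ steps, with arbitrary actions where none are specified. This is a finite-state controller that earns at least $ng-C-3\varepsilon n$ per period from every state. Neither $C$ nor $n'-n$ depends on $n$. For large $n$, its average reward is at least $g-4\varepsilon$. This proves the first two claims.

To compute $g$, enumerate the upper bounds $\overline V_n/n$. In parallel, enumerate the lower bounds given by the average rewards of finite-state controllers. Stop when an upper and a lower bound are close enough. ∎

### F. Auxiliary Results

**Lemma 1 (Restarting).** *Under each information structure of Sec. IV-B, $\overline V_n/n\to g$. Suppose also that all transition probabilities are at least $\tau>0$. Then $|V_n(\mu)-ng|\le1/\tau$ for every $\mu$, and some $n$-step policy earns at least $ng-1/\tau$ from every state. For binary models, one may take $\tau=1/4$.*

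*Proof.* Once the first $m$ joint observations are fixed, a deterministic policy continues as an admissible policy, with any messages in transit treated as constants. Therefore $\overline V_{m+n}\le\overline V_m+\overline V_n$, and Fekete's lemma gives the first claim.

Take a state $s^\ast$ and a policy attaining $\overline V_{n+1}$, which is at least $\overline V_n$. For some first joint observation, the resulting action $a$ and continuation $\pi'$ satisfy
$$\sum_s\mathbb T(s|s^\ast,a)\big(\overline V_n-V_n^{\pi'}(\mathbf 1_s)\big)\le1.$$
All terms are nonnegative, so $V_n^{\pi'}(\mathbf 1_s)\ge\overline V_n-1/\tau$ for every $s$. Repeating $\pi'$ shows that $ng\ge\overline V_n-1/\tau$. Together with $\overline V_n\ge ng$, this gives the remaining claims. ∎
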